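# An Elementary Proof of Stability and Convergence for the Normalized Oja Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borkar and Meyn showed that a normalized version of Oja's subspace algorithm is stable, and that with added Gaussian noise it approaches the principal eigenspace from every initial condition. This paper gives a short, self-contained proof under their hypotheses: i.i.d. data with positive definite covariance, and step-sizes that are not summable but whose squared tail sums are at most a constant times the current step. No higher moment and no spectral gap is needed. Grouping iterations into blocks reduces the algorithm, on almost every sample path, to a perturbed gradient recursion. Saddle points are then excluded by one inequality for pairs of trajectories, together with Fubini's theorem.

*AMS Subject Classification:* 62L20, 62H25, 68W20

*Key words:* Oja's algorithm, stochastic approximation, principal component analysis, avoidance of traps.

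## 1 Introduction

Principal component analysis asks for the leading eigenvectors of an $N\times N$ covariance matrix $w$. When only samples are available, they can be estimated by Oja's subspace algorithm [13]. Its state is an $N\times m$ matrix, $1\le m\le N$, and its mean behavior is described by the o.d.e.

$$\tfrac{d}{dt}x=g(x),\qquad g(x):=[I-xx^{\mathrm T}]wx. \tag{1}$$

Borkar and Meyn [6] normalized the gain to control the cubic term, and proved stability and convergence of the resulting algorithm [6, Proposition 2.1]. Their argument calls on three substantial results. These are the stability criterion based on an o.d.e. at infinity [5], the global analysis of (1) in [7], and the theorem on avoidance of traps [3], [4, Section 4.3], which itself rests on estimates of lock-in probabilities.

This paper gives a proof that uses none of these. Beyond calculus and linear algebra, it needs only the Borel–Cantelli lemma, convergence of $L^2$-bounded martingales, and Fubini's theorem. The main step concerns two trajectories driven by the same noise and the function

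$$q(x,y)=\langle y-x,\;g(y)-g(x)\rangle-c\|y-x\|^2, \tag{2}$$

for a suitable inner product and a small $c>0$. If $q$ is positive at a late time and $g$ remains small along both trajectories, then $q$ tends to infinity, which is impossible. Locally, therefore, a line in an unstable direction contains at most one trapped point. No invariant manifold is constructed, and no escape probability is estimated.

The closest earlier work is that of Qiu, Ma, Milzarek and Zhang [14]. They also fix the noise and show that trapped states form a null set, extending the deterministic theory of [10] (see also [12]). They use a change of variables and a Lyapunov–Perron construction near a single equilibrium, and their criterion for i.i.d. noise requires more than two moments of the sample Jacobian. Here the Jacobian has only a first moment, and the iterates are not known in advance to converge to a point.

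Other ingredients are also borrowed. Pairs of trajectories are coupled near a saddle in [9], and indefinite Lyapunov functions of two variables appear in [11]. The gradient structure of (1) is due to Yoshizawa, Helmke and Starkov [16], and the description of its equilibria is known [1,7,15]. Lemma 2.2 is a truncation argument in the manner of [8], and blocks of iterations are a standard device [2]. All the facts we need from these sources are proved below. The contribution is the use of (2), which treats all equilibria at once, together with the reduction that lets it apply to noisy iterates.

Section 2 states the result and removes the noise by averaging. Stability is proved in Section 3 and convergence in Section 4. Two extensions are given in Section 5, and Section 6 concludes.

## 2 Stochastic Approximation & Averaging

Let $\boldsymbol X$ be an $\mathbb R^N$-valued process and put $\widehat W(n)=X(n)X(n)^{\mathrm T}$. Let $\boldsymbol\xi$ be an i.i.d. sequence of $N\times m$ matrices with independent $N(0,1)$ entries. The two algorithms of [6] are the cases $\sigma=0$ and $\sigma=1$ of the recursion

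$$M(n+1)-M(n)=a(n)\Big([I-M(n)M(n)^{\mathrm T}]\widehat W(n)M(n)+\sigma\xi(n+1)\Big), \tag{3}$$

with gain

$$a(n)=b(n)\gamma(M(n)),\qquad \gamma(x):=\big(1+\operatorname{trace}(xx^{\mathrm T})\big)^{-1}.$$

As in [6], the deterministic sequence $\boldsymbol b$ is non-negative, and for some $K<\infty$,

$$\sum_{n=0}^\infty b(n)=\infty,\qquad r(n):=\sum_{k\ge n}b(k)^2\le Kb(n),\quad n\ge0. \tag{4}$$

In particular $b(n)>0$ and $b(n)\to0$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $w$. An $N\times m$ matrix is called a *principal frame* if its columns are an orthonormal basis of a $w$-invariant subspace on which $w$ has eigenvalues $\lambda_1,\dots,\lambda_m$. The case $\lambda_m=\lambda_{m+1}$ is allowed.

**Proposition 2.1** *Suppose that (4) holds, that $\boldsymbol X$ is i.i.d. and independent of $\boldsymbol\xi$, and that $w=\mathsf E[X(n)X(n)^{\mathrm T}]$ is finite and positive definite. Then, for each initial $M(0)$:*

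(i) Stability: *For $\sigma=0$ and for $\sigma=1$, $\ \sup_n\|M(n)\|<\infty$ a.s.*

(ii) Convergence: *For $\sigma=1$, with probability one, every limit point of $\{M(n)\}$ is a principal frame. In particular, its columns lie in the sum of the eigenspaces of $w$ for $\lambda_1,\dots,\lambda_m$.*

This is [6, Proposition 2.1], with the added conclusion that the limiting columns are orthonormal.

Throughout, $\mathbb R^{N\times m}$ carries the inner product $\langle x,y\rangle=\operatorname{trace}(x^{\mathrm T}wy)$ and the associated norm. On other spaces any norm will do. The letter $C$ denotes a finite constant that may change from line to line.

We begin with a law of large numbers.

**Lemma 2.2** *Under (4), let $\boldsymbol Y$ be an i.i.d. sequence of integrable vectors with mean $\mu$. With probability one there are positive numbers $\varepsilon(n)\to0$ such that*

$$\Big\|\sum_{k=n}^{l-1}b(k)(Y(k)-\mu)\Big\|\le\varepsilon(n)\Big(1+\sum_{k=n}^{l-1}b(k)\Big),\qquad l>n. \tag{5}$$

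**Proof** We have $1/r(n+1)-1/r(n)\ge b(n)^2/r(n)^2\ge K^{-2}$, so $r(n)\le K^2/n$. For $t>0$, splitting the sum at $k=\lceil t\rceil$ gives

$$\sum_k\min(1,b(k)^2t^2)\le 1+(1+K^2)t .$$

Hence $\sum_k\mathsf E[\min(1,b(k)^2\|Y(k)\|^2)]<\infty$.

Put $Y'(k)=Y(k)\mathbf 1\{b(k)\|Y(k)\|\le1\}$ and $\mu_k=\mathsf E[Y'(k)]$. By Borel–Cantelli, $Y'(k)=Y(k)$ eventually. The partial sums of $b(k)(Y'(k)-\mu_k)$ form an $L^2$-bounded martingale. Thus $\sum_k b(k)(Y(k)-\mu_k)$ converges a.s. Since $\mu_k\to\mu$, the bound (5) follows. ∎

Once the noise is fixed, (3) defines a trajectory from any state at any starting time. The next lemma describes all of these trajectories together.

**Lemma 2.3** *With probability one there are times $0=n_0<n_1<\cdots$ and positive numbers $h_j\to0$, with $\sum_jh_j=\infty$, such that the map taking the state at time $n_j$ to the state at time $n_{j+1}$ is*

$$T_j(x)=x+h_j\gamma(x)g(x)+h_j^2e_j(x),\qquad \|e_j(x)\|+\|De_j(x)\|\le C(1+\|x\|). \tag{6}$$

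*Between these times the state stays within $Ch_j(1+\|x\|)$ of $x$. The constant $C$ depends on the sample path, but not on $j$ or $x$.*

**Proof** Put $Z(k)=(\widehat W(k),\sigma\xi(k+1))$, with mean $\bar Z=(w,0)$. Step $k$ of (3) is the map $x\mapsto x+b(k)f(x,Z(k))$, where

$$f(x,z)=\gamma(x)\big([I-xx^{\mathrm T}]Wx+\zeta\big),\qquad z=(W,\zeta).$$

The function $f$ is linear in $z$, and $f(x,\bar Z)=\gamma(x)g(x)$. Its entries are cubic polynomials in $x$ divided by $1+\operatorname{trace}(xx^{\mathrm T})$. So, with derivatives taken in $x$,

$$\|f(x,z)\|\le C\|z\|(1+\|x\|),\qquad \|Df(x,z)\|+\|D^2f(x,z)\|\le C\|z\|. \tag{7}$$

Apply Lemma 2.2 to $Y(k)=(Z(k),\|Z(k)\|)$. Let $n_{j+1}$ be the first time at which

$$h_j:=\sum_{k=n_j}^{n_{j+1}-1}b(k)\ge\sqrt{\varepsilon(n_j)} .$$

Then $h_j\to0$ and $\sum_j h_j=\infty$. With sums taken over the block $n_j\le k<n_{j+1}$, (5) gives

$$\sum b(k)Z(k)=h_j\bar Z+O(h_j^2),\qquad \sum b(k)\|Z(k)\|=O(h_j). \tag{8}$$

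Let $\phi_k(x)$ be the state at time $k$ when the block starts from $x$. By (7), step $k$ multiplies each of $1+\|\phi_k\|$ and $\|D\phi_k\|$ by at most $1+Cb(k)\|Z(k)\|$. The product of these factors over the block is bounded, by (8). Summing the increments gives

$$\|\phi_k(x)-x\|\le Ch_j(1+\|x\|),\qquad \|D\phi_k(x)-I\|\le Ch_j .$$

Now write

$$T_j(x)=x+f\Big(x,\sum b(k)Z(k)\Big)+\sum b(k)\big[f(\phi_k(x),Z(k))-f(x,Z(k))\big].$$

By (8), the middle term is $h_j\gamma(x)g(x)+f(x,z_j)$ with $\|z_j\|=O(h_j^2)$. By (7), (8) and the bounds on $\phi_k$, both $f(x,z_j)$ and the last sum are $O(h_j^2)(1+\|x\|)$, as are their derivatives. ∎

From now on we work on a sample path for which Lemma 2.3 holds, and write $x_j=M(n_j)$.

## 3 Stability

The Lyapunov function is $\|x\|^2$, as in [6]. Write $S=x^{\mathrm T}wx$, so that $g(x)=wx-xS$ and $\|x\|^2=\operatorname{trace}S$.

**Proof of Proposition 2.1 (i)** Since $\operatorname{trace}(S^2)\ge(\operatorname{trace}S)^2/m$,

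$$\langle x,g(x)\rangle=\operatorname{trace}(x^{\mathrm T}w^2x)-\operatorname{trace}(S^2)\le\lambda_1\|x\|^2-\|x\|^4/m. \tag{9}$$

Hence $\gamma(x)\langle x,g(x)\rangle\le C-\kappa\|x\|^2$ for some $\kappa>0$. Squaring (6) gives, for all large $j$,

$$\begin{aligned}\|x_{j+1}\|^2&\le\|x_j\|^2+2h_j(C-\kappa\|x_j\|^2)+Ch_j^2(1+\|x_j\|^2)\\&\le(1-\kappa h_j)\|x_j\|^2+3Ch_j\ \le\ \max(\|x_j\|^2,\,3C/\kappa).\end{aligned}$$

Thus $\{x_j\}$ is bounded. By Lemma 2.3,

$$\max_{n_j\le n\le n_{j+1}}\|M(n)-x_j\|\to0, \tag{10}$$

so $\{M(n)\}$ is bounded as well. ∎

## 4 Convergence

### 4.1 Equilibria

Define

$$\Phi(x)=\tfrac12\operatorname{trace}(x^{\mathrm T}w^2x)-\tfrac14\operatorname{trace}(S^2).$$

Differentiation gives $D\Phi(x)v=\langle v,g(x)\rangle$. So $g$ is the gradient of $\Phi$ for our inner product, and its derivative $H=Dg$ is self-adjoint. Explicitly,

$$H(x)v=wv-vS-x(v^{\mathrm T}wx+x^{\mathrm T}wv). \tag{11}$$

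**Lemma 4.1** *On the zero set of $g$, the function $\Phi$ and the eigenvalues of $H$ take only finitely many values. A zero at which $H$ has no positive eigenvalue is a principal frame.*

**Proof** Consider the maps $x\mapsto QxR$, with $Q,R$ orthogonal and $Qw=wQ$. They are isometries that preserve $\Phi$. Hence they preserve the zeros of $g$ and the spectrum of $H$. They also preserve principal frames.

Let $g(x)=0$, and use $R$ to make $S=\operatorname{diag}(s_1,\dots,s_m)$. Then $wx=xS$, and so $S=x^{\mathrm T}xS$. Thus the columns with $s_i=0$ vanish, and the others are orthonormal eigenvectors of $w$ with eigenvalues $s_i$. Use $Q$ to place these in a fixed orthonormal eigenbasis. Only finitely many matrices $x$ remain, which proves the first claim.

If such an $x$ is not a principal frame, then some basis vector $u$ that is not a column of $x$ has eigenvalue $\lambda>s_i$ for some $i$. Let $v$ have $u$ as its $i$th column and zeros elsewhere. Then $x^{\mathrm T}wv=0$, and (11) gives $H(x)v=(\lambda-s_i)v$. ∎

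**Lemma 4.2** *With probability one, $g(M(n))\to0$.*

**Proof** Since $\{x_j\}$ is bounded, $\gamma(x_j)$ is bounded away from zero, and (6) gives

$$\Phi(x_{j+1})-\Phi(x_j)=h_j\gamma(x_j)\|g(x_j)\|^2+O(h_j^2). \tag{12}$$

Suppose that $\Phi(x_j)$ does not converge. By Lemma 4.1, it then makes infinitely many downward crossings of some level $\ell$ that is not a critical value of $\Phi$. Along these crossings, (12) forces $\Phi(x_j)\to\ell$ and $g(x_j)\to0$. A limit point of this subsequence is a critical point at level $\ell$, a contradiction. So $\Phi(x_j)$ converges.

Next suppose that $\|g(x_j)\|\ge2\epsilon>0$ for infinitely many $j$. We have $\|g(x_{i+1})-g(x_i)\|\le Ch_i$. Starting from such a $j$, the bound $\|g(x_i)\|\ge\epsilon$ therefore persists until the sum of the $h_i$ reaches $\epsilon/C$. For large $j$, (12) shows that $\Phi$ increases over this stretch by at least a fixed positive amount. This contradicts the convergence of $\Phi(x_j)$. Hence $g(x_j)\to0$, and (10) completes the proof. ∎

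### 4.2 Pairs of trajectories

Let $2c$ be the smallest positive eigenvalue of $H(x)$ as $x$ ranges over the zeros of $g$. It exists by Lemma 4.1, since $H(0)v=wv$. By self-adjointness,

$$\|(H(x)-cI)v\|\ge c\|v\|\quad\text{whenever } g(x)=0. \tag{13}$$

Define $q$ by (2) with this $c$. The sets $G_\eta=\{x:\|g(x)\|\le\eta\}$ are compact, by (9).

**Lemma 4.3** *There are deterministic constants $\eta,\rho>0$ such that, with probability one, the following holds for all large $j$: if $x,y\in G_\eta$ and $q(x,y)>0$, then*

$$q(T_jx,T_jy)\ge(1+\rho h_j)\,q(x,y).$$

**Proof** Take $\eta\le1$, and put

$$\delta=y-x,\qquad B=\int_0^1H(x+t\delta)\,dt-cI .$$

Then $B$ is self-adjoint, $g(y)-g(x)=(B+cI)\delta$, and $q(x,y)=\langle\delta,B\delta\rangle$.

The hypothesis $q(x,y)>0$ implies $\|\delta\|\le2\eta/c$. By compactness, the distance from points of $G_\eta$ to the zero set of $g$ tends to zero uniformly as $\eta\to0$. So for small $\eta$ the whole segment from $x$ to $y$ is close to a single zero, and (13) gives

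$$\|B\delta\|\ge\tfrac c2\|\delta\|. \tag{14}$$

Write $h=h_j$. Take $j$ so large that $h$, $h\|e_j\|$ and $h\|De_j\|$ are at most $\eta$ on a fixed ball containing $G_1$. The implied constants below then depend only on $w$ and $m$. Primes denote values at the pair $(T_jx,T_jy)$.

By (6), each of $x$ and $y$ moves by $O(\eta h)$, so $B'=B+O(\eta h)$. Also,

$$\begin{aligned}\delta'&=\delta+h\gamma(x)[g(y)-g(x)]+h[\gamma(y)-\gamma(x)]g(y)+h^2[e_j(y)-e_j(x)]\\&=\delta+h\gamma(x)(B+cI)\delta+O(\eta h\|\delta\|).\end{aligned}$$

Substituting in $q'=\langle\delta',B'\delta'\rangle$, and using $h^2\le\eta h$, we obtain

$$q'=q+2h\gamma(x)\big(\|B\delta\|^2+cq\big)+O(\eta h\|\delta\|^2).$$

For small $\eta$, (14) shows that the term in $\|B\delta\|^2$ dominates the error. The claim follows with $\rho=2c\min_{G_1}\gamma$. ∎

**Proof of Proposition 2.1 (ii)** Fix $\eta$ as in Lemma 4.3. Let $A_n$ be the set of $x$ such that the trajectory of (3) started from $x$ at time $n$ lies in $G_\eta$ at all times $k\ge n$. This set is closed, and membership in it is a measurable function of $x$ and $\{Z(k):k\ge n\}$. Let $U$ be the open set on which $H$ has an eigenvalue greater than $c$.

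We first show that, with probability one, $A_{n_j}\cap U$ is Lebesgue-null for all large $j$. For such $j$,

$$q(x,y)\le0,\qquad x,y\in A_{n_j}. \tag{15}$$

Otherwise Lemma 4.3 and $\sum_i h_i=\infty$ would drive $q$ to infinity along the two trajectories, although $q$ is bounded on $G_\eta\times G_\eta$.

Cover $U$ by countably many balls, on each of which $\langle v,H(\cdot)v\rangle>c\|v\|^2$ for some fixed $v$. Two distinct points of such a ball that differ by a multiple of $v$ have $q>0$. By (15), each line parallel to $v$ therefore meets $A_{n_j}$ at most once inside the ball. Fubini's theorem shows that $A_{n_j}\cap U$ is null.

Now fix a deterministic $n\ge1$, and condition on $\boldsymbol X$ and on all $\xi(k)$ with $k\ne n$. This determines $A_n$, while $M(n)$ is conditionally Gaussian with covariance $a(n-1)^2I>0$. Hence

$$\mathsf P\{A_n\cap U\text{ is null and }M(n)\in A_n\cap U\}=0. \tag{16}$$

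With probability one, none of these countably many events occurs. In particular, none occurs at the random times $n_j$.

By Lemma 4.2, $M(n)\in A_n$ for all large $n$. It follows that $x_j\notin U$ for all large $j$. By (10) and Lemma 4.2, every limit point of $\{M(n)\}$ is then a zero of $g$ outside $U$. By the choice of $c$, $H$ has no positive eigenvalue at such a point. Lemma 4.1 shows that it is a principal frame. ∎

## 5 Extensions

*Dependent data.* Let $b(n)=(1+n)^{-1}$. Then Proposition 2.1 holds for any stationary, ergodic, integrable sequence of $N\times N$ matrices $\widehat W(n)$ that is independent of $\boldsymbol\xi$ and has a symmetric positive definite mean $w$.

Indeed, the i.i.d. assumption was used only to obtain (5). Take the norm of $Z(k)$ to be the sum of the norms of its two components. By the ergodic theorem, $\bar Y_n:=n^{-1}\sum_{k<n}(Y(k)-\mu)\to0$. With $\bar Y_0=0$, (5) follows on summing the identity

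$$b(k)(Y(k)-\mu)=\bar Y_{k+1}-\bar Y_k+b(k)\bar Y_k .$$

*No added noise.* Under the hypotheses of Proposition 2.1, conclusion (ii) also holds for $\sigma=0$, provided that $M(0)$ has a density and is independent of $\boldsymbol X$. The argument is the one used for gradient descent in [12].

Each map $x\mapsto x+b(n)f(x,Z(n))$ is smooth and rational. Its derivative at the origin, $v\mapsto(I+b(n)\widehat W(n))v$, is invertible. Its Jacobian determinant therefore vanishes only on a null set, and by the inverse function theorem, preimages of null sets are null. Given $\boldsymbol X$, each $M(n)$ thus has a density, which is all that (16) requires.

## 6 Conclusions

Stability and convergence of the normalized Oja algorithm follow from the block representation (6), the drift bound (9), and the growth of $q$ along pairs of trajectories. The Gaussian perturbation serves only to give the iterates a density. The argument provides no rate of convergence. It also relies on the self-adjointness of $H$, and so leaves open the extension to non-reversible Markov chains raised in [6].

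## References

[1] P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

[2] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3):627–642, 2000.

[3] V. S. Borkar. Avoidance of traps in stochastic approximation. *Systems Control Lett.*, 50(1):1–9, 2003.

[4] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Hindustan Book Agency and Cambridge University Press, 2008.

[5] V. S. Borkar and S. P. Meyn. The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 38(2):447–469, 2000.

[6] V. Borkar and S. P. Meyn. Oja's algorithm for graph clustering, Markov spectral decomposition, and risk sensitive control. *Automatica*, 48(10):2512–2519, 2012.

[7] T. Chen, Y. Hua, and W.-Y. Yan. Global convergence of Oja's subspace algorithm for principal component extraction. *IEEE Trans. Neural Networks*, 9(1):58–67, 1998.

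[8] B. Jamison, S. Orey, and W. Pruitt. Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 4:40–44, 1965.

[9] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. arXiv:1902.04811, 2019.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

[11] J. Lewowicz. Lyapunov functions and topological stability. *J. Differential Equations*, 38(2):192–209, 1980.

[12] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[13] E. Oja and J. Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *J. Math. Anal. Appl.*, 106(1):69–84, 1985.

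[14] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

[15] S. Yoshizawa. Singularities of the Oja–Brockett flow. arXiv:2612.14647, 2026.

[16] S. Yoshizawa, U. Helmke, and K. Starkov. Convergence analysis for principal component flows. *Int. J. Appl. Math. Comput. Sci.*, 11(1):223–236, 2001.
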